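# Attaining two-step superlinear convergence on almost every quadratic with two moments and no memory

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider gradient algorithms for quadratic minimization whose step-length is a fixed function of the first two spectral moments of the current gradient. The algorithm generated by $A$-optimality is known to be superlinear in dimension two. We prove that, once the matrix has three distinct eigenvalues, no $\Phi_p$-criterion gives $N$-step superlinear convergence for any $N$, except from a null set of starting points. This limitation does not extend to the whole family. For any positive sequence $(\delta_k)$ there is a single Borel step-length function which, in exact arithmetic, gives $\|g_{k+2}\|\le\delta_k\|g_k\|$ for all large $k$, in every dimension $d\ge2$ and for almost every pair of a matrix and a starting point. For a given absolutely continuous distribution of problems, a smooth (not necessarily concave) criterion does the same with probability arbitrarily close to one.

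## 1.1 Introduction

Since the work of Akaike (1959) and Forsythe (1968), continued by Pronzato *et al.* (2006), gradient algorithms for minimizing
$$f(x)=\tfrac12(Ax,x)-(x,y),$$
with $A$ a symmetric positive definite $d\times d$ matrix, have been analysed through their action on probability measures on the spectrum of $A$. With $g_k=Ax_k-y$, the iteration $x_{k+1}=x_k-\gamma_kg_k$ gives
$$g_{k+1}=g_k-\gamma_kAg_k. \tag{1.1}$$

Haycroft *et al.* (2009) considered the family in which
$$\gamma_k=\gamma(\mu_1,\mu_2),\qquad \mu_j=\frac{(A^jg_k,g_k)}{(g_k,g_k)}. \tag{1.2}$$
Such an algorithm has no memory, no iteration counter, and no information about the dimension or the spectrum beyond these two numbers. They observed that a design criterion $\Phi$, that is, a function of the moment matrix $\mathbf M$, generates a member of the family through
$$\gamma=-2\,\frac{\partial\Phi/\partial\mu_2}{\partial\Phi/\partial\mu_1},\qquad \mathbf M=\begin{pmatrix}1&\mu_1\\ \mu_1&\mu_2\end{pmatrix}. \tag{1.3}$$
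The $D$-criterion gives steepest descent. Their Theorem 3 states that the $A$-criterion gives $\|g_{k+1}\|/\|g_k\|\to0$ for $d=2$ and almost all starting points. They assert, with a heuristic explanation, that this property is lost for $d>2$, and in high dimension they take the Chebyshev rate as their benchmark.

Much more is known when memory is allowed. Pronzato and Zhigljavsky (2011) approach the Chebyshev rate with step-lengths derived from the arcsine distribution. The method of Barzilai and Borwein (1988) generically satisfies $\|g_k\|^{1/k}\to0$ in the plane, but Li *et al.* (2026) show that this fails on an open set of problems for each $d\ge4$. Dai and Fletcher (2005) predicted such dimension thresholds from a simplified model. Gu (2026a, 2026b) proves doubly exponential convergence, from almost every starting point, for cyclic methods whose cycle is long enough relative to the dimension. With enough stored gradients one can compute the eigenvalues and terminate (Fletcher, 2012).

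Our objective is to determine how far the two-dimensional theorem can be extended inside the family (1.2). Call the convergence *$N$-step superlinear* if $\|g_{k+N}\|/\|g_k\|\to0$. In Sect. 1.3 we prove a lower bound which, for almost all starting points, confirms the assertion about the $A$-criterion and extends it to all $\Phi_p$-criteria and all $N$. In Sects. 1.4–1.6 we construct one Borel function $\gamma(\mu_1,\mu_2)$ that is two-step superlinear, at any prescribed speed, for almost every pair $(A,x_0)$ in every dimension $d\ge2$. Section 1.7 replaces it by a smooth criterion, at the price of an arbitrarily small probability of failure under a given absolutely continuous distribution of problems.

The construction needs exact arithmetic and is not proposed for computation. It shows that a lower bound valid for typical problems cannot follow from the form (1.2) alone. The idea of carrying information in the low-order digits of an action comes from decentralized control (Bismut, 1973; Sandell and Athans, 1974). The difficulty here is that the action is not observed afterwards, and its effect on $\mu_1$ and $\mu_2$ depends on the unknown moments $\mu_3$ and $\mu_4$.

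## 1.2 Step-length rules acting on designs

Let $m$ and $M$ be the extreme eigenvalues of $A$, and put $\varrho=M/m$. The *design* $\xi$ of a gradient $g\neq0$ gives to each eigenvalue $\lambda_i$ a mass $p_i$, the squared norm of the projection of $g/\|g\|$ on the corresponding eigenspace. The $\mu_j$ are its moments. We write $\mu(\xi)=(\mu_1,\mu_2)$ and $\sigma^2=\mu_2-\mu_1^2$.

A step of length $\gamma$ multiplies $\|g\|^2$ by the *rate*
$$v=1-2\gamma\mu_1+\gamma^2\mu_2=(1-\gamma\mu_1)^2+\gamma^2\sigma^2\ \ge\ \sigma^2/\mu_2, \tag{1.4}$$
and replaces $\xi$ by the design $T_\gamma\xi$ with masses $p_i(1-\gamma\lambda_i)^2/v$. Hence
$$\mu_j(T_\gamma\xi)=(\mu_j-2\gamma\mu_{j+1}+\gamma^2\mu_{j+2})/v. \tag{1.5}$$
The design and the rate at iteration $k$ are denoted by $\xi_k$ and $v_k$.

A *problem* is a pair $(A,g_0)$. A *rule* is a Borel function $\gamma:\mathcal D\to(0,\infty)$, where
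$$\mathcal D=\{(\mu_1,\mu_2):\ \mu_1>0,\ \mu_2>\mu_1^2\}.$$
A rule is *rational* if all its values are rational. A step is *short* if $0<\gamma<1/\mu_1$, so that it is shorter than the steepest-descent step and decreases $f$.

No rule is superlinear on every problem. This is clear if $v\ge1$ throughout $\mathcal D$. Otherwise take a point of $\mathcal D$ at which $v<1$, and put $\beta=1/\gamma$, $m=\beta(1-\sqrt v)$ and $M=\beta(1+\sqrt v)$. By (1.4), $m<\mu_1<M$, and the design on $\{m,M\}$ with mean $\mu_1$ has second moment $\mu_2$. It is fixed by $T_\gamma$, so $v_k=(M-m)^2/(M+m)^2$ for all $k$. This is the fixed-point example of Haycroft *et al.* (2009, Sect. 1.5), written for an arbitrary rule.

## 1.3 A lower bound when three components are present

Define $\psi$ on $\mathcal D$ by
$$1/\gamma=\mu_1+\psi\sigma^2 .$$
We call a rule *resonant* for $A$ if there are eigenvalues $\lambda_i\ne\lambda_j$ and a sequence in $\mathcal D$, tending to $(\lambda_i,\lambda_i^2)$, along which $\psi\to1/(\lambda_i-\lambda_j)$.

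Resonance is exceptional for the usual rules. For steepest descent with a relaxation coefficient other than $1$, we have $|\psi|\to\infty$ along such sequences, so resonance never occurs. For the $\alpha$-root rule $\gamma=\mu_2^{\alpha-1}/\mu_1^{2\alpha-1}$, we have $\psi\to(1-\alpha)/\lambda_i$, so it requires $(\alpha-1)\lambda_j=\alpha\lambda_i$.

**Theorem 1.** *Let the rule be non-resonant for $A$. There is $c>0$, depending only on the rule and on $A$, such that $\limsup_k v_k\ge c$ for every starting point for which all the designs $\xi_k$ have at least three support points.*

The proof compares the product of the components of the gradient with its norm, in the spirit of the logarithmic model of Dai and Fletcher (2005).

*Proof.* The supports decrease, so they are eventually equal to a set $S$ of $r\ge3$ points. There are finitely many possible sets $S$. We may therefore fix $S$ and assume that it is the support from the start. Put
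$$W_k=\|g_k\|^{2(r-2)}\prod_{\lambda_i\in S}p_i^{(k)},\qquad\text{so that}\qquad \frac{W_{k+1}}{W_k}=\frac1{v_k^{2}}\prod_{\lambda_i\in S}(1-\gamma_k\lambda_i)^2 .$$
We claim that there is $c\in(0,1)$, independent of the starting point, such that $W_{k+1}\ge cW_k$ whenever $v_k\le c$ and $v_{k+1}\le c$.

Suppose not. Then there is a sequence of designs $\xi$ on $S$, with steps $\gamma=1/\beta$ and successors $\xi'$, along which
$$v\to0,\qquad v'\to0,\qquad \frac1v\prod_{\lambda_i\in S}|1-\gamma\lambda_i|\to0 .$$
By (1.4), both variances tend to zero and $\gamma\mu_1\to1$. Along a subsequence, $\xi$ and $\xi'$ tend to unit masses at some $\lambda_i$ and $\lambda_j$, and $\beta\to\lambda_i$.

Put $w=\beta^2v=\sigma^2+(\beta-\mu_1)^2$. The third limit gives $(\beta-\lambda_i)/w\to0$. Since $p_l'=p_l(\beta-\lambda_l)^2/w$, we get $p_i'\to0$, so $j\ne i$. Moreover,
$$\frac{\beta-\mu_1}{w}=p_i\frac{\beta-\lambda_i}{w}+\sum_{l\ne i}\frac{p_l'}{\beta-\lambda_l}\ \longrightarrow\ \frac1{\lambda_i-\lambda_j}.$$
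As $w\to0$, it follows that $\sigma^2/w\to1$ and $\psi\to1/(\lambda_i-\lambda_j)$. This contradicts non-resonance and proves the claim.

Now suppose that $v_k\le c'<c$ for all large $k$. Then $W_k/c^k$ is bounded away from zero. On the other hand, $W_k\le\|g_k\|^{2(r-2)}=O((c')^k)$ because $r\ge3$. This is a contradiction. ∎

More can be said for rules lying between the minimum-residue step and the steepest-descent step. These include the rules generated by $\Phi_p=(\operatorname{tr}\mathbf M^{-p})^{-1/p}$, where $p=1$ is $A$-optimality.

**Corollary 1.** *Assume that $\mu_1/\mu_2\le\gamma\le1/\mu_1$ on $\mathcal D$ and that $g_0$ is not an eigenvector. Then:*

- *(i) $v_{k+1}\ge\varrho^{-4}v_k$ for all $k$, and hence $\|g_k\|\ge v_0^{k/2}\varrho^{-k(k-1)}\|g_0\|$.*
- *(ii) If all the $\xi_k$ have at least three support points, the convergence is not $N$-step superlinear for any $N$.*
- *(iii) The rule generated by $\Phi_p$, $p>0$, satisfies the assumption. For this rule, if $A$ has at least three distinct eigenvalues, the hypothesis of (ii) holds for almost all starting points.*

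*Proof.* (i) The assumption means $0\le\psi\le1/\mu_1$. With $\beta$ and $w$ as above, let $z=g/\|g\|$ and $z'=(A-\beta I)z/\sqrt w$; up to sign, $z'$ is the next normalized gradient. The component of $z$ orthogonal to $z'$ has norm $\sigma/\sqrt w$. The vector $(A-\mu_1'I)z'$ is orthogonal to $z'$ and has norm $\sigma'$, and
$$\big(z,(A-\mu_1'I)z'\big)=\frac{w+(\beta-\mu_1')(\mu_1-\beta)}{\sqrt w}=\frac{\sigma^2\,[1+\psi(\mu_1'-\mu_1)]}{\sqrt w}.$$
The bracket lies between $1$ and $\mu_1'/\mu_1$, hence in $[1/\varrho,\varrho]$. By the Cauchy–Schwarz inequality,
$$\sigma'\ge\sigma\,[1+\psi(\mu_1'-\mu_1)]\ge\sigma/\varrho. \tag{1.6}$$
(For $\psi=0$ this is Akaike's monotonicity of the variance.) For the steps considered, $\sigma^2/\mu_2\le v\le\sigma^2/\mu_1^2$, so $\sigma^2/M^2\le v\le\sigma^2/m^2$. This gives (i).

(ii) The number $1/(\lambda_i-\lambda_j)$ is either negative or larger than $1/\lambda_i$, so the rule is non-resonant. By (i), $v_k\cdots v_{k+N-1}\to0$ would imply $v_k\to0$, contrary to Theorem 1.

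(iii) Formula (1.3) gives
$$\frac1\gamma=\frac{(\mathbf M^{p+1})_{21}}{(\mathbf M^{p+1})_{11}}=\frac{\mu_1+b\mu_2}{1+b\mu_1},\qquad b=\frac{(\mathbf M^{p})_{21}}{(\mathbf M^{p})_{11}}.$$
If $t_1>t_2$ are the eigenvalues of $\mathbf M$, then $(\mathbf M^p)_{21}=\mu_1(t_1^p-t_2^p)/(t_1-t_2)>0$. Thus $b>0$ and $\psi=b/(1+b\mu_1)\in(0,1/\mu_1)$.

In particular $m<1/\gamma<M$, so positive masses at $m$ and $M$ stay positive. Each $\gamma_k$ is therefore a continuous function of the initial masses on the set where those two masses are positive, and it is real-analytic in the interior of the simplex. It suffices to show that $1/\gamma_k$ is not identically equal to an intermediate eigenvalue.

For designs on $\{m,M\}$, all the vectors in the proof of (i) lie in a plane. The first inequality in (1.6) is then an equality, and $\sigma_k\le\varrho^k\sigma_0$. If $\sigma_0$ is small, $1/\gamma_k$ is consequently close to $m$ or to $M$. ∎

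## 1.4 A fast algorithm with memory

We now turn to the construction. We first describe an algorithm that may use its past observations, and later remove the memory.

Call a design with support $0<\lambda_1<\dots<\lambda_d$, $d\ge2$, *generic* if the numbers $\lambda_1,\dots,\lambda_d,\ p_2/p_1,\dots,p_d/p_1$ are algebraically independent over $\mathbb Q$. Almost every problem has a generic design, because these numbers have a joint density when $A$ is a non-singular Wishart matrix and $g_0$ is an independent Gaussian vector. We need three properties.

- **(G1)** A rational step maps a generic design to a generic design with the same support.
- **(G2)** The moments $\mu_1$ and $\mu_2$ of a generic design are irrational.
- **(G3)** Along a run with positive rational steps from a generic design, the numbers $\mu_1(\xi_k)$ are all different.

For (G1), the step multiplies each $p_i/p_1$ by a non-zero element of $\mathbb Q(\lambda_1,\dots,\lambda_d)$. Property (G2) is immediate. For (G3), a later design is proportional to $Q^2$ times an earlier one, where $Q$ is a non-constant polynomial over $\mathbb Q$. Equality of their means would give the non-trivial algebraic relation
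$$\sum_{i<j}p_ip_j(\lambda_i-\lambda_j)\big(Q^2(\lambda_i)-Q^2(\lambda_j)\big)=0 .$$

A *strategy* of length $L$ is a list of Borel maps $G_j:\mathcal D^{j+1}\to\mathbb Q$, $0\le j<L$. From a generic design $\zeta_0$ it produces
$$a_j=G_j\big(\mu(\zeta_0),\dots,\mu(\zeta_j)\big),\qquad \zeta_{j+1}=T_{a_j}\zeta_j .$$
We require all the steps $a_j$ to be short.

Let $\Lambda_n$ be the family of subsets of $[1/n,n]$ that have between $2$ and $n$ points, at mutual distances at least $1/n$. A design is *$\varepsilon$-graded* if $p_{i+1}<\varepsilon p_i$ for all $i<d$. For rational $\theta>0$, put
$$\ell_\theta(\mu_1)=\frac1{\theta\lfloor\mu_1/\theta\rfloor+2\theta}.$$
This is a short rational step whose reciprocal lies in $(\mu_1+\theta,\mu_1+2\theta]$.

**Lemma 1.** *For each $n\ge2$ and $\delta>0$ there is $\varepsilon=\varepsilon(n,\delta)>0$ with the following property. For every $\varepsilon'>0$ there is a strategy of length $3n$ such that, for each generic $\zeta_0$ with support in $\Lambda_n$:*

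- *the final design $\zeta_{3n}$ is $\varepsilon'$-graded;*
- *if $\zeta_0$ is $\varepsilon$-graded, all $3n$ rates are less than $\delta$.*

*Proof.* Fix a rational $\theta\in(0,1/(4n)]$ with $4n^2\theta^2<\delta$. We first find suitable steps assuming that $\zeta_0$ is known.

*The design $\zeta_0$ is not $\varepsilon$-graded.* Take $3n-(d-1)$ steps $\ell_\theta(\mu_1)$, followed by $1/\lambda_d,\dots,1/\lambda_2$. Each of the latter removes the largest support point of a non-degenerate design, and is therefore short.

*The design $\zeta_0$ is $\varepsilon$-graded.* Here the constants in $O(\cdot)$ depend only on $n$ and $\theta$, and $\varepsilon$ is small. Start with $3n-2(d-1)$ steps $\ell_\theta(\mu_1)$. For an $O(\varepsilon)$-graded design, $\mu_1=\lambda_1+O(\varepsilon)$, so the reciprocal step is at distance at least $\theta$ from every $\lambda_i$. The designs therefore remain $O(\varepsilon)$-graded. By (1.4), the rates are at most $4n^2\theta^2+O(\varepsilon)$.

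Next, for $j=2,\dots,d$, take the two steps
$$\frac1{\mu_1+\theta\sigma}\qquad\text{and}\qquad\frac1{\lambda_j}.$$
Assume inductively that, before this pair, the support is $\lambda_1,\lambda_j,\dots,\lambda_d$ and each mass is $O(\varepsilon)$ times the preceding one. With $\Delta=\lambda_j-\lambda_1$, we have $\mu_1-\lambda_1=O(p_j)$ and $\sigma^2=p_j\Delta^2(1+O(\varepsilon))$. Hence
$$\mu_1+\theta\sigma=\lambda_1+\theta\Delta\sqrt{p_j}\,\big(1+O(\sqrt\varepsilon)\big)\in(\lambda_1,\lambda_2).$$
The first step is short and has rate $O(\varepsilon)$. After it,
$$p_1/p_j=\theta^2+O(\sqrt\varepsilon),\qquad p_{i+1}/p_i=O(\varepsilon)\quad(i\ge j).$$
The mean is now $\lambda_j-\Delta\theta^2/(1+\theta^2)+O(\sqrt\varepsilon)<\lambda_j$, so the second step is short. Its rate is at most $\theta^2+O(\sqrt\varepsilon)$, and it restores the inductive assumption with $j+1$ in place of $j$.

We fix $\varepsilon$ so small that these statements hold and all the rates are less than $\delta$. This choice does not involve $\varepsilon'$.

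*Perturbing the steps.* In both cases we have a list of $3n$ numbers in which $1/\lambda_j$ occurs exactly once for each $j\ge2$, and $1/\lambda_1$ does not occur. All the rates are thus positive, and the run depends continuously on the list. Replace each entry $1/\lambda_j$ by $1/(\lambda_j+t^j)$ and keep the other entries. As $t\downarrow0$, the final ratio $p_j/p_1$ is asymptotic to a positive multiple of $t^{2j}$.

For small $t>0$ the final design is therefore $\varepsilon'$-graded, while the strict inequalities on steps and rates persist. By continuity we may also make the last $2n$ entries rational. The first $n$ steps are still given by $\ell_\theta$.

*Learning $\zeta_0$.* For $j<n$, the design $\zeta_j$ is proportional to $Q_j^2\zeta_0$, where $Q_j$ has degree $j$ and is known from the earlier observations. So $\mu(\zeta_j)$ determines the moments of orders $2j+1$ and $2j+2$ of $\zeta_0$ from the lower ones. The first $n$ observations thus determine $2n$ moments, and these determine a design with at most $n$ support points.

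An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, Corollary 15.2). Hence, on the designs considered, $\zeta_0$ is a Borel function of the first $n$ observations. For the last $2n$ steps, use the first suitable vector in a fixed enumeration of $\mathbb Q^{2n}$. Whenever this prescription is undefined or gives a step that is not short, use $\ell_\theta(\mu_1)$. ∎

## 1.5 Storing the memory in the first moment

Let $\mathcal A$ be a finite alphabet, $B$ a positive integer and $h>0$. Cut $[0,h)$ into $B|\mathcal A|$ equal half-open cells, give them the different labels $(b,\alpha)\in\{1,\dots,B\}\times\mathcal A$, and extend the labelling with period $h$. Every real number then has a *channel* $b$ and a *letter* $\alpha$. We identify a channel with the set of numbers that have it. Two facts will be used.

- **(W1)** For any finite measure $\nu$ on $\mathbb R$, some channel has measure at most $\nu(\mathbb R)/B$.
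- **(W2)** Let $\phi$ be continuous on a compact interval $I$, with range of length at least $h$. For any label there is a rational $t\in I$ such that all numbers within $h/(4B|\mathcal A|)$ of $\phi(t)$ have that label.

For (W2), note that the range contains the centre of a cell with the given label. We always take the first suitable $t$ in an enumeration of $\mathbb Q$, so the choice is Borel in any parameters.

By (W2), a slight adjustment of a step can write a message into the next value of $\mu_1$, provided that this value can be predicted. By (1.5), the prediction requires $\mu_3$. The key observation is that, for a very small step, $\mu_3$ affects $\mu_1$ only at second order but affects $\mu_2$ at first order. Such a step can write a message and measure $\mu_3$ at the same time.

**Lemma 2.** *Let $\xi$ be a random generic design, and let $Y$ be a Borel function of $\mu(\xi)$ with values in a finite set $\mathcal Y$. Let $a:\mathcal Y\to(0,\infty)$, let $\nu$ be a finite Borel measure on $\mathbb R$, and let $\eta>0$. There exist rational rules $\Gamma,\Gamma'$, Borel sets $C',C''\subset\mathbb R$ of $\nu$-measure less than $\eta$, and a Borel map $F:\mathbb R\to\mathcal Y$ with the following property. Put*
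$$\gamma=\Gamma(\mu(\xi)),\quad \xi'=T_\gamma\xi,\quad \gamma'=\Gamma'(\mu(\xi')),\quad \xi''=T_{\gamma'}\xi' .$$
*Then, with probability at least $1-\eta$,*
$$\gamma<\eta,\quad |\gamma'-a(Y)|<\eta,\quad \mu_1(\xi')\in C'\setminus C'',\quad \mu_1(\xi'')\in C'',\quad F(\mu_1(\xi''))=Y .$$

*Proof. Choice of constants.* Fix an integer $B>2(\nu(\mathbb R)+1)/\eta$. Choose $K\ge1$ so that the event
$$E=\{\operatorname{supp}\xi\subset[0,K],\ \sigma^2(\xi)\ge2/K\}$$
has probability at least $1-\eta/2$. Write $\kappa=\mu_3-\mu_1\mu_2$. This is the covariance of $\lambda$ and $\lambda^2$, so it lies in $[0,K^3]$ on $E$. By (1.5), the mean after a step $t$ is
$$\phi(t;\mu,\kappa)=\mu_1+\frac{\kappa t^2-2\sigma^2t}{(1-t\mu_1)^2+t^2\sigma^2}. \tag{1.7}$$

Consider the compact set of parameters defined by $0\le\mu_1\le K$, $\mu_2\le K^2$, $\sigma^2\ge1/K$ and $|\kappa|\le K^3+1$. For each of them, $\phi$ is a non-constant rational function of $t$. By compactness there is $h'>0$ such that its range on each of the finitely many possible intervals
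$$I(Y)=[a(Y),\,a(Y)+\eta/2]$$
has length at least $h'$. Also $|\partial\phi/\partial\kappa|\le1/\sigma^2\le K$. Choose $s\in(0,1)$ and then an integer $q$ with
$$2Ks<\frac{h'}{4B|\mathcal Y|},\qquad q>\frac{2K^3}s+4. \tag{1.8}$$
Finally, $u>0$ is taken sufficiently small in terms of all these constants.

*The first step.* Uniformly on $E$ and for $t\in I=[u,u+u^{3/2}]$, formula (1.5) gives
$$\mu_1(T_t\xi)=\mu_1-2\sigma^2t+O(u^2),\qquad \mu_2(T_t\xi)=\mu_2-2\kappa u+O(u^{3/2}), \tag{1.9}$$
together with $\kappa(T_t\xi)=\kappa+O(u)$ and $\sigma^2(T_t\xi)\ge1/K$.

Use the labelling with $B$ channels, alphabet $\mathcal A=\mathcal Y\times(\mathbb Z/q\mathbb Z)$ and period $h=u^{3/2}/K$. By (W1), choose a channel $C'$ with $\nu(C')<\eta$. The function $t\mapsto\mu_1-2\sigma^2t$ is known from $\mu(\xi)$, and on $E$ its range on $I$ has length at least $h$. Apply (W2) to this function, aiming at the channel $C'$ and the letter
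$$(Y,\ z\bmod q),\qquad z=\lfloor\mu_2(\xi)/(us)\rfloor .$$
This defines $\Gamma$. Here and below, a rule takes the value $1$ wherever its prescription is undefined.

The alphabet does not depend on $u$, so the error $O(u^2)$ in (1.9) is less than $h/(4B|\mathcal A|)$ for small $u$. On $E$, therefore, $\mu_1(\xi')$ has the intended channel and letter, and $\gamma<\eta$.

*The second step.* From $\mu(\xi')$ we read $Y$ and $z\bmod q$, and we compute $z'=\lfloor\mu_2(\xi')/(us)\rfloor$. By (1.9), for small $u$,
$$|z-z'-2\kappa(\xi)/s|<2\quad\text{on }E .$$
By (1.8), $z-z'$ lies in $\{-1,\dots,q-2\}$, so it is determined by its residue modulo $q$. Thus $\hat\kappa=s(z-z')/2$ can be computed from $\mu(\xi')$. It satisfies $|\hat\kappa|\le K^3+1$ and, for small $u$, $|\hat\kappa-\kappa(\xi')|<2s$.

Now use a second labelling, with $B$ channels, alphabet $\mathcal Y$ and period $h'$, and let $F$ return its letter. Apply (W1) to the sum of $\nu$ and the law of $\mu_1(\xi')$. This gives a channel $C''$ of measure less than $\eta/2$ for both. Define $\Gamma'$ by applying (W2) to $\phi(\,\cdot\,;\mu(\xi'),\hat\kappa)$ on $I(Y)$, aiming at the channel $C''$ and the letter $Y$.

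On $E$ the error in predicting $\mu_1(\xi'')$ is at most $2Ks$, so by (1.8) this number has the intended label. All the conclusions hold on $E\cap\{\mu_1(\xi')\notin C''\}$. ∎

Repeating this device carries the whole history forward, so that any strategy can be imitated at half speed. The sets $C_k$ below will serve as a clock.

**Lemma 3.** *Let $\xi$ be a random generic design, and let a strategy of length $L$ produce the steps $a_0,\dots,a_{L-1}$ from $\zeta_0=\xi$. Let $\nu$ be a finite Borel measure on $\mathbb R$ and let $\eta>0$. There are rational rules $\Gamma_0,\dots,\Gamma_{2L-1}$ and Borel sets $C_1,\dots,C_{2L}\subset\mathbb R$, with $\nu(C_1\cup\dots\cup C_{2L})<\eta$, such that the run $\xi_0=\xi$, $\gamma_k=\Gamma_k(\mu(\xi_k))$ satisfies, with probability at least $1-\eta$:*

- *(a) $\gamma_{2j}<\eta$ and $|\gamma_{2j+1}-a_j|<\eta$ for $0\le j<L$;*
- *(b) $\mu_1(\xi_l)\in C_l$ and $\mu_1(\xi_k)\notin C_l$ whenever $0\le k<l\le2L$.*

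*Proof.* Partition the plane into the half-open dyadic squares of side $2^{-r}$ in $[0,r)^2$ and one remaining cell. Let $[\zeta]$ be the cell containing $\mu(\zeta)$. As the integer $r$ grows, these finite partitions refine each other and generate the Borel sets of $\mathcal D$. The $a_j$ take countably many values. For large $r$ there are therefore positive functions $\tilde G_j$ such that, with probability at least $1-\eta/3$,
$$a_j=\tilde G_j([\zeta_0],\dots,[\zeta_j])\qquad(0\le j<L).$$

By (G2), each $\mu(\zeta_j)$ is interior to its cell. Since $T_0$ is the identity, continuity gives $\eta'\in(0,\eta/(9L))$ such that the following holds with probability at least $1-\eta/3$: for each $j<L$, every run from $\xi$ whose first $2j$ steps are positive rationals satisfying (a) with $\eta'$ in place of $\eta$ has $[\xi_{2j}]=[\zeta_j]$.

For $j=0,\dots,L-1$ in turn, apply Lemma 2 to $\xi_{2j}$ with tolerance $\eta'$ and $a=\tilde G_j$. As the measure, take $\nu$ plus the laws of $\mu_1(\xi_0),\dots,\mu_1(\xi_{2j})$. As the message, take
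$$Y_0=[\xi_0],\qquad Y_j=\big(F_{j-1}(\mu_1(\xi_{2j})),\ [\xi_{2j}]\big)\quad(j\ge1),$$
where $F_{j-1}$ comes from the preceding application. We obtain $\Gamma_{2j}$, $\Gamma_{2j+1}$, $C_{2j+1}$, $C_{2j+2}$ and $F_j$.

Outside an event of probability $3L\eta'<\eta/3$, all the conclusions of Lemma 2 hold and no earlier mean lies in a later set $C_l$. This is (b). If the two events described above also occur, induction on $j$ gives $Y_j=([\zeta_0],\dots,[\zeta_j])$, and hence (a). Finally, the union of the $C_l$ has $\nu$-measure less than $2L\eta'<\eta$. ∎

## 1.6 One rule for all dimensions

Lemma 3 fails on a set of small probability, and a run on which it fails may misread its own moments. The next lemma lets us restart such runs while rarely disturbing the others. Similar random sets are used by Kolountzakis (1997) to meet translates of an infinite set.

**Lemma 4.** *Let $X_0,X_1,\dots$ be almost surely distinct real random variables, let $\tau$ be a finite random index, and let $0<\eta<1$. There is a Borel set $H\subset\mathbb R$ such that, with probability at least $1-\eta$, the sequence $(X_k)$ visits $H$ but does not do so before time $\tau$.*

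*Proof.* Choose an integer $K\ge1$ with $P(\tau>K)<\eta/4$. Put $\pi=\eta/(4K)$, and choose $N$ with $(1-\pi)^N<\eta/4$. Take a finite partition of $\mathbb R$ into intervals which separates $X_0,\dots,X_{N-1}$ with probability at least $1-\eta/4$.

Form $H$ by including each interval with probability $\pi$, independently of the other intervals and of the random variables. The probability that one of $X_0,\dots,X_{K-1}$ lies in $H$ is at most $\eta/4$. The probability that none of $X_0,\dots,X_{N-1}$ does is at most $\eta/2$. The probability of failure, averaged over $H$, is thus at most $\eta$, so some choice of $H$ works. ∎

**Theorem 2.** *For every sequence of positive numbers $(\delta_k)$ there is a rational rule $\gamma(\mu_1,\mu_2)<1/\mu_1$ such that, for every $d\ge2$ and Lebesgue-almost every problem $(A,g_0)$ of dimension $d$:*

- *$\|g_{k+2}\|\le\delta_k\|g_k\|$ for all sufficiently large $k$;*
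- *$\sigma^2(\xi_k)\to0$ as $k\to\infty$.*

*Proof.* We may assume that $\delta_k$ decreases to zero. Take a random problem whose distribution is equivalent to Lebesgue measure in each dimension $d\ge2$. Its design is almost surely generic.

*Good cycles.* For $n\ge2$, put $\bar\delta_n=(\delta_{n^3})^2$ and $\varepsilon_n=\varepsilon(n,\bar\delta_n)$. Let $G^n$ be the strategy of Lemma 1 with $\varepsilon'=\varepsilon_{n+1}$. Call a run of $6n$ steps, numbered from $0$, a *good $n$-cycle* if:

1. all its steps are short, and the even-numbered ones are less than $1/(2M)$;
2. when the support is in $\Lambda_n$, the final design is $\varepsilon_{n+1}$-graded;
3. when, in addition, the initial design is $\varepsilon_n$-graded, the odd-numbered steps have rates less than $\bar\delta_n$.

All these inequalities are strict. So, if $G^n$ produces $a_0,\dots,a_{3n-1}$ from a generic design, every list of positive steps close enough to $(0,a_0,0,a_1,\dots,0,a_{3n-1})$ gives a good $n$-cycle. For a given random generic design, the run in Lemma 3 is therefore a good $n$-cycle with probability tending to one as $\eta\to0$.

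*The induction.* We construct rational rules $\gamma^{[n]}$ with short steps, Borel sets $S_n\subset\mathbb R$, and finite random times $\tau_n^+$. Start with $\gamma^{[1]}=\ell_1(\mu_1)$, $S_1=\mathbb R$ and $\tau_1^+=0$.

Let $n\ge2$. Let $(\xi_k)$ be the run under $\gamma^{[n-1]}$, and put $X_k=\mu_1(\xi_k)$. By (G3), Lemma 4 applies with $\tau=\tau_{n-1}^+$ and $\eta=2^{-n}$, and gives a set $H$. Put $C_0=S_{n-1}\cup H$. Let $\tau_n$ be the first $k$ with $X_k\in C_0$, or $0$ if there is none. Choose $K$ with $P(\tau_n>K)\le2^{-n}$, and let $\nu$ be the sum of the laws of $X_0,\dots,X_K$.

Apply Lemma 3 to $\xi_{\tau_n}$, $G^n$ and $\nu$. Take $\eta\le2^{-n}$ so small that, with probability at least $1-2^{-n}$, the resulting run is a good $n$-cycle and satisfies (b). Replace each $\Gamma_k$ by $\ell_1(\mu_1)$ wherever it is not short; this does not affect good cycles. Define
$$\gamma^{[n]}(\mu)=\Gamma_k(\mu),\qquad k=\max\{l:\ 0\le l<6n,\ \mu_1\in C_l\},$$
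and put $\gamma^{[n]}(\mu)=\gamma^{[n-1]}(\mu)$ if there is no such $l$. Finally, set $S_n=C_{6n}$ and $\tau_n^+=\tau_n+6n$.

Let $\Omega_n$ be the event that:

- $(X_k)$ visits $H$, but not before time $\tau_{n-1}^+$;
- $\tau_n\le K$, and none of $X_0,\dots,X_K$ lies in $C_1\cup\dots\cup C_{6n}$;
- the run of Lemma 3 is a good $n$-cycle satisfying (b).

Then $P(\Omega_n)\ge1-4\cdot2^{-n}$, whatever failures occurred at the earlier stages.

On $\Omega_n$, no $X_k$ with $k<\tau_n$ lies in any of $C_0,\dots,C_{6n}$. So $\gamma^{[n]}$ and $\gamma^{[n-1]}$ take the same first $\tau_n$ steps. By (b), $\gamma^{[n]}$ then applies $\Gamma_0,\dots,\Gamma_{6n-1}$ in this order. It thus performs a good $n$-cycle, and its mean enters $S_n$ for the first time at $\tau_n^+$. Consequently
$$\tau_{n+1}=\tau_n^+\qquad\text{on }\Omega_n\cap\Omega_{n+1}. \tag{1.10}$$

*The limit.* Let $\gamma(\mu)$ be the eventual value of $\gamma^{[n]}(\mu)$ where this sequence is eventually constant, and $\ell_1(\mu_1)$ elsewhere. This is a rational rule with short steps.

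By the Borel–Cantelli lemma, there is almost surely an $n_0$ such that, for all $n\ge n_0$, the event $\Omega_n$ occurs and the spectrum belongs to $\Lambda_n$. By (1.10), for $n\ge n_0$ all the rules $\gamma^{[n']}$ with $n'\ge n$ take the same first $\tau_n^+$ steps, and hence so does $\gamma$. From time $\tau_{n_0}$ on, the run under $\gamma$ is therefore an uninterrupted succession of good $n$-cycles, $n=n_0,n_0+1,\dots$. For $n>n_0$, the $n$-cycle starts from an $\varepsilon_n$-graded design.

In these cycles, odd-numbered steps have rates less than $\bar\delta_n$ and even-numbered steps have rates at most $1$. Also $\tau_n^+=3n^2+O(n)\le n^3$ for large $n$. Let $\tau_n\le k<\tau_n^+$. One of the steps $k$ and $k+1$ is an odd-numbered step of the $n$-cycle, and the other is an even-numbered step of this cycle or the next. So, for large $n$,
$$v_kv_{k+1}\le(\delta_{n^3})^2\le\delta_k^2,$$
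which is the first statement.

Just before an odd-numbered step, $\sigma^2\le M^2\bar\delta_n$ by (1.4). An even-numbered step multiplies each mass by at least $1/4$, and hence multiplies the variance by at least $1/4$. So $\sigma^2\le4M^2\bar\delta_n$ just before such a step. This proves the second statement. ∎

In particular, taking $\delta_k\to0$, the asymptotic rate $R=\lim_k(v_0\cdots v_{k-1})^{1/k}$ of this algorithm is zero for almost every problem, whatever the dimension and the condition number.

## 1.7 Constructing a smooth optimality criterion

Haycroft *et al.* (2009, Sect. 1.4) ask which rules arise from a criterion through (1.3), and treat some special forms. The following sufficient condition is enough for our purpose.

**Lemma 5.** *Every $C^\infty$ rule with $\gamma\le1/\mu_1$ is generated by a $C^\infty$ function $\Phi$ on $\mathcal D$ with $\partial\Phi/\partial\mu_2>0$.*

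*Proof.* Equation (1.3), in the form $2\,\partial\Phi/\partial\mu_2+\gamma\,\partial\Phi/\partial\mu_1=0$, says that $\Phi$ is constant along the curves $d\mu_2/d\mu_1=2/\gamma$. The coordinates
$$r=\log(\sigma^2\mu_1),\qquad t=\log(\sigma^2/\mu_1)$$
map $\mathcal D$ diffeomorphically onto $\mathbb R^2$. In them, these curves satisfy
$$\frac{dt}{dr}=\frac{2\mu_1\psi-1}{2\mu_1\psi+1}.$$
Since $\psi\ge0$, the right-hand side is smooth and bounded, so all solutions are global.

Let $\Phi$ be the value at $r=0$ of the solution through the given point. It is smooth, constant along the curves, and has a nowhere vanishing gradient. By the equation, $\partial\Phi/\partial\mu_2$ cannot vanish. It therefore has constant sign, and we replace $\Phi$ by $-\Phi$ if necessary. ∎

**Theorem 3.** *Let $(\delta_k)$ be a positive sequence and let $\eta>0$. Consider any probability distribution on problems of dimensions $d\ge2$ that is absolutely continuous in each dimension. There is a $C^\infty$ criterion $\Phi$ on $\mathcal D$, with $\partial\Phi/\partial\mu_2>0$, such that the algorithm (1.1)–(1.3) has $0<\gamma\le1/\mu_1$ and, with probability at least $1-\eta$, satisfies $\|g_{k+2}\|\le\delta_k\|g_k\|$ for all sufficiently large $k$.*

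*Proof.* Take the rule $\gamma$ of Theorem 2. By the theorems of Lusin and Egorov, there is a compact set $\mathcal K$ of problems, of probability at least $1-\eta$, on which:

- the designs are generic and the conclusions of Theorem 2 hold;
- $\sigma^2(\xi_k)\to0$ uniformly;
- each $\gamma_k$ is continuous as a map into $\mathbb Q$ with the discrete topology.

Each $\gamma_k$ takes finitely many values on $\mathcal K$, and $\mu(\xi_k)$ is continuous there. Let $E_{k,q}$ be the set of values of $\mu(\xi_k)$ over the problems in $\mathcal K$ with $\gamma_k=q$. These sets are compact. They form a locally finite family in $\mathcal D$, because $\sigma^2(\xi_k)\to0$ uniformly. The sets $E_q=\bigcup_kE_{k,q}$ are therefore closed in $\mathcal D$ and form a locally finite family. They are disjoint, since $\gamma=q$ on $E_q$.

Cover $\mathcal D$ by the open sets
$$U_*=\mathcal D\setminus\bigcup_qE_q,\qquad U_q=\{\mu\in\mathcal D:\ q\mu_1<1\}\setminus\bigcup_{q'\ne q}E_{q'},$$
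where $q$ runs over the positive rationals. Take a smooth partition of unity $\chi_*,\chi_q$ subordinate to this cover, and put
$$\tilde\gamma=\frac{\chi_*}{\mu_1}+\sum_qq\,\chi_q .$$
This rule is smooth, satisfies $0<\tilde\gamma\le1/\mu_1$, and equals $q$ on $E_q$. It therefore produces the same run as $\gamma$ on every problem in $\mathcal K$. Lemma 5 supplies the criterion. ∎

We do not know whether this criterion can be made concave, or whether $\eta=0$ is possible in Theorem 3. We also leave open whether some rule of the form (1.2) is one-step superlinear for almost every problem in every dimension. By Theorem 1, for almost every matrix of order at least three, such a rule would have to be resonant or to annihilate all but two components of the gradient exactly.
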